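# How Sparse Can Sharing Pattern Submodels Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing pattern submodels predict with missing values by combining one main model with a sparse specialization for each missingness pattern. In linear-Gaussian systems, a coefficient needs no specialization if its covariate has no missing neighbor in the precision graph. However, this condition is not necessary: effects can cancel, and the main model need not be the true one. We ask how much more sharing this freedom allows. When covariates are missing independently at a common rate of at most one half, we prove that i) every main model needs at least one fifth of the specializations that the graph predicts for the covariates it uses, ii) the size of the sparsest optimal model is given by an explicit formula, up to a factor of six, and iii) a main model with few specializations has few incorrect nonzero coefficients. These results hold for every nonsingular covariance and every outcome, without faithfulness, and extend to dependent missingness. Finally, we give matching bounds on near-optimal sharing for diagonally dominant precision matrices.

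## 1 Introduction

When inputs can be missing at test time, the optimal predictor generally has different coefficients under each missingness pattern. Pattern submodels (Fletcher Mercaldo and Blume, 2020) store all of these separately. *Sharing pattern submodels* (SPSM; Stempfle, Panahi and Johansson, 2023) store one main model and, for each pattern, the coefficients that depart from it. Their interpretability rests on these *specializations* being few.

Stempfle et al. show that an optimal submodel keeps the true coefficient of any covariate that interacts with no missing covariate. A sparse precision matrix thus leads to a short description when missing values are rare enough.

But sharing can have other causes. Suppose that $d$ exchangeable, correlated tests are equally predictive, and that each clinic omits exactly one. All optimal submodels then have identical coefficients. No specialization is needed, although the precision matrix is dense and every shared coefficient differs from the true one. This raises a question: *can symmetry, causal structure or cancellation make optimal submodels much sparser than the precision graph predicts?*

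We show that, once each covariate can go missing on its own, there is essentially only one further source of sparsity: a covariate may be left unused. Let $e_j$ be the probability that covariate $j$ is observed with a missing neighbor, and $u_j$ the probability that it is observed with a nonzero coefficient. Under independent missingness at a rate $q\le 1/2$, the least expected number of specializations lies between

$$
\frac16\sum_j\min(e_j,u_j)\qquad\text{and}\qquad\sum_j\min(e_j,u_j).
$$

We define the cost of sharing in Section 2 and give the lower bound in Section 3. We then allow a small loss in accuracy (Section 4) and use examples to show what cannot be strengthened (Section 5). Full proofs are in the appendix.

## 2 The Cost of Sharing

Let $X\in\mathbb R^d$ be the covariates and $M\in\{0,1\}^d$ the missingness mask. Write $S=\{j:M_j=0\}$ for the observed set and $m$ for its complement.

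**Condition 1 (Linear-Gaussian system).** *$X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ invertible, and $Y=\theta^\top X+\alpha_M+\epsilon$, with centered noise $\epsilon$ independent of $(X,M)$. Values are missing at random: given $X$, the probability of a pattern depends only on the covariates that it observes.*

Let $K=\Sigma^{-1}$. The Bayes-optimal submodel is affine (Le Morvan et al., 2020, Proposition 2.1), with slope

$$
\beta^S=\Sigma_{SS}^{-1}(\Sigma\theta)_S=\theta_S-K_{Sm}K_{mm}^{-1}\theta_m. \tag{1}
$$

Stempfle et al. state this for arbitrary masks, but some restriction is needed. If $X_1,X_2$ are independent and $X_2$ is hidden whenever it exceeds $X_1$, the conditional mean of a hidden $X_2$ depends on $X_1$, contrary to (1).

Our proofs use only second moments and the law of $S$. They therefore apply equally to the best linear submodels of non-Gaussian covariates that are missing completely at random.

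Any vector $t\in\mathbb R^d$ can serve as main model. To be optimal, it must be paired with the specializations $\Delta^S=\beta^S-t_S$. Leaving intercepts free, we define its **cost** as

$$
C(t)=\mathbb E\|\Delta^S\|_0=\sum_j c_j(t),\qquad c_j(t)=\mathbb P(j\in S,\ \beta_j^S\ne t_j).
$$

### 2.1 Two Reasons to Share

Distinct covariates are *neighbors*, written $i\sim j$, if $K_{ij}\neq0$. Define

$$
e_j=\mathbb P(j\in S,\ \text{some neighbor of $j$ is missing}),\qquad u_j=\mathbb P(j\in S,\ \beta_j^S\neq0).
$$

By (1), the choice $t_j=\theta_j$ gives $c_j\le e_j$. This is Proposition 2 of Stempfle et al. The choice $t_j=0$ gives $c_j=u_j$. Taking the better bound for each covariate,

$$
\min_t C(t)\le W:=\sum_j\min(e_j,u_j). \tag{2}
$$

## 3 Limits of Sparse Sharing

In this section, we show that (2) is tight up to a constant. The following condition rules out the clinics of the introduction.

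**Condition 2 (Sporadic missingness).** *There are $0<\lambda\le1$ and $\Lambda\ge1$ such that, for every $j$ and every value of the other indicators $M_{-j}$,*

$$
\frac{\lambda}{\Lambda}\le\frac{\mathbb P(M_j=1\mid M_{-j})}{\mathbb P(M_j=0\mid M_{-j})}\le\lambda .
$$

Independent missingness at any rate $0<q\le1/2$ has $\Lambda=1$. Larger $\Lambda$ allows unequal rates and dependent indicators.

**Theorem 1.** *Under Conditions 1 and 2, every main model $t$ satisfies*

$$
C(t)\ \ge\ \frac1{5\Lambda^2}\sum_{j:\,t_j\neq0}e_j .
$$

The constant does not depend on the dimension, the missingness rate, the outcome or the conditioning of $\Sigma$. Under independent missingness, a covariate with $D_j$ neighbors has

$$
e_j=(1-q)\big(1-(1-q)^{D_j}\big),
$$

which lies between $0.3\min(1,qD_j)$ and $\min(1,qD_j)$. At a fixed rate $q$, a main model that uses all $d$ covariates can therefore have cost $o(d)$ only if all but $o(d)$ covariates are independent of all the others.

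*Proof sketch.* We first condition on part of the mask so that each remaining covariate is observed or missing with comparable probability. We then reveal the remaining indicators one at a time, and count the covariates that are used by $t$ and are still correlated with an unrevealed one. If no single step can make such a covariate uncorrelated with the rest, the bound follows by induction and averaging. Otherwise, all dependence of some covariate $j$ passes through one covariate $i$. This forces $i$ or $j$ to be specialized often enough to pay for the decrease in the count. See Appendices A.1–A.3. ∎

### 3.1 Which Main Model is Sparsest?

**Corollary 1.** *Under Conditions 1 and 2,*

$$
\frac{W}{1+5\Lambda^2}\le\min_tC(t)\le W .
$$

*Proof.* For any $t$, we have $W\le\sum_{t_j\ne0}e_j+\sum_{t_j=0}u_j$. The first sum is at most $5\Lambda^2C(t)$ by Theorem 1. The second is at most $C(t)$ by definition. ∎

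A nearly sparsest main model is thus obtained from the true $\theta$ by setting some entries to zero. Allowing any other values saves at most a constant factor.

### 3.2 Can a Sparse Model be Trusted?

The recovery theorem of Stempfle et al. assumes that specializations are sparse relative to the true $\theta$, which is unknown. Theorem 1 gives a guarantee from sparsity relative to the main model at hand.

**Corollary 2.** *Under Conditions 1 and 2, every main model $t$ satisfies*

$$
\#\{j:\ t_j\neq0,\ t_j\neq\theta_j\}\le 2(1+5\Lambda^2)\,C(t).
$$

*Proof.* If $t_j\ne\theta_j$, then $j$ is specialized whenever it is observed together with all its neighbors. Hence $1/2\le\mathbb P(j\in S)\le c_j+e_j$. Sum over the set in question and apply Theorem 1. ∎

### 3.3 Other Missingness Rates

If some covariates are always observed and the others obey Condition 2, Theorem 1 holds with its sum restricted to the others.

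For independent missingness at a rate $q\ge1/2$, the covariance graph takes the place of the precision graph. Theorem 1 and Corollary 1 hold with $\Lambda=1$ if $e_j$ is the probability that $j$ is observed together with another covariate correlated with it. Both extensions are proven in Appendix A.3.

When the submodels have no zero coefficients, we can treat each covariate separately, even if the rates are very unequal.

**Proposition 1.** *Assume Condition 1 and independent missingness at rates $q_i\in[0,1/2]$. Suppose that $\beta_i^S\ne0$ for every possible pattern $S$ and every $i\in S$ with $q_i>0$. Then, for every $j$ and every number $t_j$,*

$$
\mathbb P(\beta_j^S\ne t_j\mid j\in S)\ge\frac12\Big(1-\prod_{i\sim j}(1-2q_i)\Big).
$$

Setting $q_i=1/2$ counts all $2^d$ patterns equally. Theorem 1 of Stempfle et al. requires each coefficient to be unspecialized in a strict majority of the patterns that observe it. When all patterns occur, this is possible only if $\Sigma$ is diagonal or some submodel has a zero coefficient.

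## 4 Near-Optimal Sharing

A domain expert may accept a slightly higher risk in return for a shorter model. Suppose that covariates are missing with probability $q$, independently of each other and of $X$. We extend slopes by zeros on the missing coordinates. With the best intercept, a slope $b$ has risk

$$
L(b)=(b-\theta)^\top\Sigma(b-\theta)
$$

above the noise variance. Let $C_\delta$ be the least value of $\mathbb E\|\Delta^S\|_0$ over all sharing models $b^S=t_S+\Delta^S$ that satisfy

$$
\mathbb E L(b^S)\le(1+\delta)\,\mathbb E L(\beta^S).
$$

**Theorem 2.**

*(a) If $K$ is diagonally dominant after rescaling the covariates, then $C_\delta\le14\,qd/\delta$ for every $\theta$ and every $0<\delta\le1$.*

*(b) Let $q\le\delta\le1/2000$. For arbitrarily large $d$, there is a system with diagonally dominant $K$ and $C_\delta\ge qd/(6400\,\delta)$.*

*(c) In the same range, for arbitrarily large $d$, there is a system with $\frac23I\preceq\Sigma\preceq2I$ and $C_\delta\ge d/32$.*

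Part (a) covers all systems with nonnegative partial correlations, however dense. For these, $14/\delta$ specializations per missing value suffice on average. By (c), good conditioning alone gives no such bound. The result is proven in Appendix A.5.

## 5 Examples

Below, the $Z_j$ are independent standard Gaussians. Missingness is independent at rate $q$ unless stated otherwise.

**Unused covariates matter.** Let $X_j=Z_{j-1}+Z_j$ and $Y=Z_0$. All pairs of covariates are neighbors, and

$$
\theta_j=(-1)^{j-1}\Big(1-\frac j{d+1}\Big)\neq0 .
$$

If $k$ is the first missing index, then $\beta_j^S=(-1)^{j-1}(1-j/k)$ for $j<k$, and all later coefficients vanish. With $t=\theta$, every observed coefficient of every incomplete pattern is specialized. In contrast, $C(0)=\sum_j(1-q)^j<1/q$. The true model can thus be worse than the sparsest one by a factor of order $d$, and the restriction to $t_j\ne0$ in Theorem 1 is necessary.

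**The bound holds only in total.** In the same system, let $Y=Z_0+X_d$. All true coefficients are still nonzero. Yet $\beta_d^S=1$ in every incomplete pattern that observes $X_d$. With $t_d=1$, we have $c_d=(1-q)^d$, while $e_d\to1-q$. No inequality of the form $c_j\ge\text{const}\cdot e_j$ holds for each used covariate.

**Sporadic missingness is needed.** Let $\Sigma=I+\mathbf 1\mathbf 1^\top$ and $\theta=\mathbf 1$, and let exactly $r$ covariates be missing, with $0<r<d$. Every submodel coefficient equals $(d+1)/(d-r+1)$. The corresponding main model has cost zero, and all its coefficients are wrong.

**The factor five cannot be lowered below two.** Let $X_j=Z_j$ for $1\le j\le n$, let $X_0=Z_0+\dots+Z_n$, and let $Y=X_1+\dots+X_n+\epsilon$. All pairs are neighbors, but no specialization of $\theta$ is needed when $X_0$ is missing. At $q=1/2$, this gives $C(\theta)\le n/4+1/2$, while $\sum_{\theta_j\ne0}e_j=(1-2^{-n})\,n/2$.

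## 6 Related Work

The closest result is the sufficient condition of Stempfle et al. (2023). Chandrasekher et al. (2020) use the same Markov property for imputation, and Ayme et al. (2022) give minimax rates for pattern-by-pattern regression. In multitask regression, Huang et al. (2023) and Li and Li (2026) give optimal rates in terms of the number of coefficients that depart from a shared vector. They take this number as an assumption. We determine it when the tasks are the missingness patterns of one population.

*Faithfulness* results show that almost every Gaussian distribution in a graphical model has no independences beyond those of its graph (Lněnička and Matúš, 2007). In the same spirit, (1) gives $C(\theta)=\sum_je_j$ for almost every $\theta$. Such statements exclude the structured systems in which additional sharing would be expected. Peña (2010) and Drton et al. (2024) study which individual dependences or independences can be deduced without faithfulness. To our knowledge, no bound on the total number of specializations was known for all systems and all main models.

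Our proof uses the omitted-variable formula of Cochran (1938), and its two reductions are analogous to deletion and contraction in matroid theory. Pairing patterns that differ in one indicator is familiar from Littlewood–Offord theory (Erdős, 1945). Here, however, coefficients are nonlinear in the mask, and a single one can be almost constant.

Theorem 2(a) rests on the sparsification theorem of Batson et al. (2012), which Echave-Sustaeta Rodríguez et al. (2026) applied to Gaussian models with nonnegative partial correlations. We combine it with the classical argument behind the Kantorovich–Wielandt inequality to control all patterns at once.

## 7 Conclusion

We have determined the sparsity of optimal sharing models under sporadic missingness, up to a constant factor and for every linear-Gaussian system. The absence of missing neighbors and the absence of any predictive role account for all sharing, up to that factor.

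Our results concern population coefficients, and they can fail when covariates go missing only in blocks. For independent missingness, the best factor in Theorem 1 lies between two and five. An open direction is to describe the near-optimal cost $C_\delta$ for each individual system, as Corollary 1 does for the exact cost.

## A Technical Appendix

### A.1 Reductions of a system

A *system* consists of centered, square-integrable variables $(X_j)_{j\in V}$ and $Y$, where $X$ has invertible covariance $\Sigma$. Let $\beta^S$ be the coefficients of the projection of $Y$ on $X_S$. Equation (1) is the case of covariates $X-\mu$ and outcome $\theta^\top(X-\mu)$.

Write $S+j$ for $S\cup\{j\}$, and put $b_j(S)=\beta_j^{S+j}$. This value does not depend on whether $j\in S$. For $R\subseteq V\setminus\{i,j\}$, let $\sigma_{ij\cdot R}$ be the covariance of the residuals of $X_i$ and $X_j$ on $X_R$. Projecting $Y$ first on $X_{R+i+j}$ and then on $X_{R+j}$ gives Cochran's formula,

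$$
b_j(R)-b_j(R+i)=b_i(R+j)\,\frac{\sigma_{ij\cdot R}}{\sigma_{jj\cdot R}}. \tag{3}
$$

The *state* of a covariate is whether it is observed or missing. We *reduce* the system at $l$ according to its state:

- If $l$ is missing, delete $X_l$.
- If $l$ is observed, replace $Y$ and the other covariates by their residuals on $X_l$, and then delete $X_l$.

In either case, the result is a system. For each $S$ with that state of $l$ and each $j\ne l$, its coefficient $b_j(S\setminus\{l\})$ equals the original $b_j(S)$.

A covariate is *isolated* if it is uncorrelated with all others. Reducing at other covariates preserves this property. A non-isolated covariate $j$ *hangs on* $i$ if at least one of the two reductions at $i$ makes it isolated. A *closed pair* consists of two covariates correlated with each other and with no others.

**Lemma 1.** *Suppose that $j$ hangs on $i$.*

*(a) $\sigma_{ij\cdot R}\ne0$ for every $R\subseteq V\setminus\{i,j\}$.*

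*(b) There are a state of $i$ and a number $v_j$ such that $b_j(S)=v_j$ whenever $i$ is in that state.*

*(c) If both reductions at $i$ isolate $j$, or if some covariate hangs on $j$, then $\{i,j\}$ is a closed pair.*

*Proof.* Let $Q=V\setminus\{i,j\}$. By assumption, $X_j-\alpha X_i$ is uncorrelated with $X_Q$, where $\alpha=0$ if the isolating state is "missing" and $\alpha=\Sigma_{ij}/\Sigma_{ii}$ if it is "observed". Thus

$$
\Sigma_{jQ}=\alpha\Sigma_{iQ}. \tag{4}
$$

Since $j$ is not isolated, $\Sigma_{ij}\neq0$.

(a) In the first case, $\sigma_{ij\cdot R}=\Sigma_{ij}\ne0$. In the second, $X_j-\alpha X_i$ is also uncorrelated with $X_i$, so $\sigma_{ij\cdot R}=\alpha\,\sigma_{ii\cdot R}\neq0$.

(b) The coefficient of an isolated covariate does not depend on the pattern. Apply this in the reduced system.

(c) If (4) holds for both values of $\alpha$, then $\Sigma_{iQ}=\Sigma_{jQ}=0$.

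Next, suppose that $l$ hangs on $j$. If $l\ne i$, part (a) gives $\Sigma_{jl}\ne0$ and $\sigma_{jl\cdot\{i\}}\ne0$, so neither reduction at $i$ isolates $j$. Hence $l=i$, and $\Sigma_{iQ}=\alpha'\Sigma_{jQ}$ with $\alpha'\in\{0,\Sigma_{ij}/\Sigma_{jj}\}$. Positive definiteness gives $\alpha\alpha'<1$. Together with (4), this forces $\Sigma_{iQ}=\Sigma_{jQ}=0$. ∎

### A.2 Counting specializations

Let $0<a\le1/2$. A random set $S\subseteq V$ is *$a$-balanced* if each state of each covariate has conditional probability at least $a$, given the states of all others. Conditioning on some states preserves this property for the remaining ones. Any prescribed states of two covariates have conditional probability at least $a^2$, given any collection of other states.

Fix a main model $t$ and put

$$
s_j=\mathbb P\big(b_j(S)\ne t_j\big).
$$

**Lemma 2.** *Let $S$ be $a$-balanced. Suppose that $j$ hangs on $i$ and $t_j\ne0$.*

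*(a) $s_i+s_j\ge a$.*

*(b) If another covariate $k$ also hangs on $i$, then $s_j\ge a$ or $s_k\ge a^2$.*

*Proof.* (a) Condition on $R=S\setminus\{i,j\}$. If $b_j(R+i)\ne t_j$, the event $b_j(S)\ne t_j$ has conditional probability at least $a$.

Otherwise, $b_j(R+i)=t_j\ne0$. Equation (3), with $i$ and $j$ exchanged, and Lemma 1(a) give $b_i(R)\ne b_i(R+j)$. One of these values differs from $t_i$, so the event $b_i(S)\ne t_i$ has conditional probability at least $a$. Average over $R$.

(b) Take $v_j$ from Lemma 1(b). If $v_j\ne t_j$, then $s_j\ge a$. We may therefore assume $v_j=t_j\ne0$.

Fix $R\subseteq V\setminus\{i,j,k\}$. Suppose that

$$
b_i(R+k)=b_i(R+k+j)=0 .
$$

By (3) and Lemma 1(a), $b_j(R+k+i)=0$. A second application of (3) gives $b_j(R+k)=0$. One of these last two values is $v_j$, a contradiction.

Hence $b_i(R'+k)\ne0$ for some $R'\in\{R,R+j\}$. Since $k$ hangs on $i$, equation (3) gives $b_k(R')\ne b_k(R'+i)$. For every $R$, at least one of the four joint states of $i$ and $j$ thus has $b_k(S)\ne t_k$. It follows that $s_k\ge a^2$. ∎

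**Lemma 3.** *Let $S$ be $a$-balanced, and let $A$ be the set of non-isolated covariates with $t_j\ne0$. Then*

$$
\sum_{j\in V}s_j\ge\tfrac45a^2\,|A| .
$$

*Proof.* Put $c=\frac45a^2$ and $\Phi=\sum_js_j$. Since $a\le1/2$,

$$
c\le a^2,\qquad 2c\le c\,(3-a)\le a. \tag{5}
$$

We use induction on $|V|$. The claim is trivial if $A$ is empty, so assume that it is not. In particular, $|V|\ge2$.

For $l\in V$, reduce the system at $l$ according to its random state. Let $g_l$ be the expected decrease in $|A|$. Then

$$
g_l=\mathbf 1\{l\in A\}+\sum_{j\in A\setminus\{l\}}\mathbb P(\text{the reduction at $l$ isolates }j),
$$

and only covariates that hang on $l$ contribute to the sum. Apply the induction hypothesis to both reduced systems, with the conditional laws of $S\setminus\{l\}$, and average. This gives

$$
\Phi-s_l\ge c\,(|A|-g_l). \tag{6}
$$

In particular, we are done if $s_l\ge c\,g_l$ for some $l$. We distinguish three cases.

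*Case 1: no member of $A$ hangs on any covariate.* Then $g_l=\mathbf 1\{l\in A\}$. Summing (6) over $l$ gives

$$
(|V|-1)\,\Phi\ge c\,(|V|-1)\,|A| .
$$

*Case 2: some $j\in A$ belongs to a closed pair $\{i,j\}$.* Reducing at both covariates leaves the other covariates unchanged, so induction gives $\Phi-s_i-s_j\ge c(|A|-2)$. Since $j$ hangs on $i$, Lemma 2(a) gives $s_i+s_j\ge a\ge2c$.

*Case 3: some member of $A$ hangs on a covariate $i$, and no closed pair meets $A$.* Let $J$ be the set of members of $A$ that hang on $i$. By Lemma 1(c), nothing hangs on any $j\in J$, so $g_j=1$. We are done if $s_j\ge c$ for some $j\in J$.

Otherwise, $s_j<c\le a^2$ for every $j\in J$. By Lemma 2(b), $J$ then has a single member $j$. By Lemma 1(c), only one state of $i$ isolates $j$, so $g_i\le1+(1-a)$. Lemma 2(a) and (5) now give

$$
s_i\ge a-s_j>a-c\ge c\,(2-a)\ge c\,g_i ,
$$

and (6) completes the proof. ∎

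### A.3 Proof of Theorem 1

Form a random set $U$ by taking all missing indices and adding each observed index independently with probability $\lambda$. Given $U$, a missing set $m\subseteq U$ has probability proportional to $\mathbb P(m)\lambda^{-|m|}$. The conditional odds in Condition 2 are thus divided by $\lambda$ and lie in $[1/\Lambda,1]$. So, given $U$, the set $S\cap U$ is $a$-balanced in $U$, with $a=1/(1+\Lambda)$.

All covariates outside $U$ are observed. Reducing at them leaves a system with covariance $(K_{UU})^{-1}$. In this system, $j$ is isolated exactly when it has no neighbor in $U$.

Let $E_j$ be the event that some neighbor of $j$ is missing. On $E_j$, that neighbor belongs to $U$. Applying Lemma 3 given $U$ and averaging,

$$
\sum_j\mathbb P\big(j\in U,\ b_j(S)\ne t_j\big)\ \ge\ \frac{4}{5(1+\Lambda)^2}\sum_{j:\,t_j\ne0}\mathbb P(j\in U,\ E_j). \tag{7}
$$

The events $\{b_j(S)\ne t_j\}$ and $E_j$ depend only on $M_{-j}$. Writing $o_j$ for the odds in Condition 2,

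$$
\mathbb P(j\in U\mid M_{-j})=(o_j+\lambda)\,\mathbb P(j\in S\mid M_{-j}),\qquad \lambda\Big(1+\frac1\Lambda\Big)\le o_j+\lambda\le2\lambda .
$$

The left side of (7) is therefore at most $2\lambda C(t)$, and $\mathbb P(j\in U,E_j)\ge\lambda(1+1/\Lambda)\,e_j$. We conclude that

$$
C(t)\ge\frac{2}{5\Lambda(1+\Lambda)}\sum_{j:\,t_j\ne0}e_j\ge\frac1{5\Lambda^2}\sum_{j:\,t_j\ne0}e_j .\qquad∎
$$

*Always-observed covariates.* Reduce at these first. The remaining precision matrix is a principal submatrix of $K$, so $e_j$ is unchanged for each remaining covariate, and the proof applies.

*Independent missingness with $q\ge1/2$.* Form $U$ from all observed indices, adding each missing index with probability $(1-q)/q$. Given $U$, the set $S$ is a uniform subset of $U$. Deleting the other covariates leaves covariance $\Sigma_{UU}$.

Thus (7) holds with $\Lambda=1$ and with $E_j$ the event that another covariate correlated with $X_j$ is observed. Since $\mathbb P(j\in U\mid M_{-j})=2\,\mathbb P(j\in S)$, the lower bound follows. For the upper bound (2), replace $\theta_j$ by the marginal coefficient $(\Sigma\theta)_j/\Sigma_{jj}$, which equals $b_j(S)$ outside $E_j$.

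### A.4 Proof of Proposition 1

Put each $i\ne j$ in $U$ independently with probability $2q_i$, and let the missing set be a uniform subset of $U$. This generates the mask conditional on $j\in S$. Reduce at the observed covariates outside $U+j$. With probability $1-\prod_{i\sim j}(1-2q_i)$, covariate $j$ is not isolated in the resulting system. We show by induction on $|U|$ that $s_j\ge1/2$ in that case.

If $j$ hangs on some $i$, then (3), Lemma 1(a) and the assumption of nonzero coefficients give $b_j(R)\ne b_j(R+i)$ for every $R\subseteq U\setminus\{i\}$. Hence $s_j\ge1/2$. This covers $|U|=1$.

Otherwise, reduce at any $l\in U$. Covariate $j$ remains non-isolated in both reduced systems, and the induction hypothesis applies to each. ∎

### A.5 Proof of Theorem 2

**Part (a).** We use Theorem 3.1 of Batson et al. (2012), after a change of basis. Let $K=\sum_ww\,w^\top$ be a finite sum that is positive definite on $\mathbb R^d$, and let $\gamma>1$ be an integer. Then some nonnegative combination $\tilde K$ of at most $\gamma d$ of the terms satisfies

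$$
K\preceq\tilde K\preceq\frac{1+\rho}{1-\rho}\,K,\qquad\rho=\frac{2\sqrt\gamma}{\gamma+1}.
$$

Rescaling covariates does not change $C_\delta$, so assume that $K$ is diagonally dominant. Then

$$
x^\top Kx=\sum_{i<j}|K_{ij}|\big(x_i+\operatorname{sign}(K_{ij})x_j\big)^2+\sum_i\Big(K_{ii}-\sum_{j\ne i}|K_{ij}|\Big)x_i^2 .
$$

Each $w$ can thus be taken to have at most two nonzero entries, and the graph of $\tilde K$ has at most $\gamma d$ edges. Put $\tilde\Sigma=(1+\rho)\tilde K^{-1}$, so that $(1-\rho)\Sigma\preceq\tilde\Sigma\preceq(1+\rho)\Sigma$.

Let $t=\theta$, and let $b^S$ be the slope (1) computed from $\tilde\Sigma$. Each specialization requires a missing neighbor in the graph of $\tilde K$. Their expected number is therefore at most $2q\gamma d$.

For the risk, put $h=b^S-\beta^S$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. The two sets of normal equations give $h^\top\Sigma(\beta^S-\theta)=0=h^\top\tilde\Sigma(b^S-\theta)$. Hence

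$$
\|h\|_\Sigma^2=h^\top(\Sigma-\tilde\Sigma)(b^S-\theta)\le\rho\,\|h\|_\Sigma\,L(b^S)^{1/2}.
$$

Since $L(b^S)=L(\beta^S)+\|h\|_\Sigma^2$, every pattern satisfies

$$
L(b^S)\le\frac{L(\beta^S)}{1-\rho^2}=\Big(1+\frac{4\gamma}{(\gamma-1)^2}\Big)L(\beta^S).
$$

Take $\gamma=\lceil6/\delta\rceil\le7/\delta$. As $\gamma\ge6$, we have $4\gamma/(\gamma-1)^2\le6/\gamma\le\delta$, which proves (a).

**Parts (b) and (c).** Let $\theta=\mathbf 1$, and split the covariates into independent blocks of size $n\ge2$, where $qn\le1/2$. Give each block precision $I-\eta H$. Here $H$ is symmetric, with zero diagonal and off-diagonal entries $\pm1$, and $\eta>0$ satisfies $\eta\|H\|\le1/2$. Then $\frac23I\preceq\Sigma\preceq2I$. Comparison with zero imputation gives $\mathbb EL(\beta^S)\le2qd$.

Fix $j$. If its block is complete, then $\beta_j^S=1$. If exactly one member $i\ne j$ is missing, then $\beta_j^S=1+\eta H_{ji}$ by (1). Each of these two events has probability at least $qn/4$.

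If $|t_j-1|\ge\eta/2$, then $|\beta_j^S-t_j|\ge\eta/2$ on the first event. Otherwise, the same inequality holds on the second. For any main model, on average at least $qnd/4$ observed coefficients are therefore at distance at least $\eta/2$ from it.

A sharing model with cost at most $qnd/8$ leaves, on average, at least $qnd/8$ of these unspecialized. Thus

$$
\mathbb EL(b^S)-\mathbb EL(\beta^S)\ge\frac23\cdot\frac{\eta^2}4\cdot\frac{qnd}8=\frac{\eta^2n}{96}\cdot2qd .
$$

It follows that $C_\delta\ge qnd/8$ whenever $\delta<\eta^2n/96$.

For (b), take $H=\mathbf 1\mathbf 1^\top-I$, $n=\lfloor1/(400\delta)\rfloor$ and $\eta=1/(2n)$. The precision matrix is diagonally dominant, $\eta^2n/96=1/(384n)>\delta$, and $n\ge1/(800\delta)$. Hence $C_\delta\ge qd/(6400\delta)$.

For (c), let $n$ be the power of two with $1/4<qn\le1/2$. Let $H$ be the Sylvester–Hadamard matrix with its diagonal set to zero, so that $\|H\|\le\sqrt n+1\le2\sqrt n$. With $\eta=1/(4\sqrt n)$, we have $\eta^2n/96=1/1536>\delta$. Hence $C_\delta\ge d/32$. ∎
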